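# On the approximation of convolution powers by infinitely divisible laws on translation invariant Vapnik-Červonenkis classes

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Let $G$ be a commutative group and let $\xi_1,\dots,\xi_n$ be independent elements of $G$ with a common distribution $P$. Products of measures will be convolutions, so that $\sum\xi_j$ has distribution $P^n$. The unit mass $\delta_0$ will be written $1$. Let $\mathbf F$ be a class of subsets of $G$ that is invariant under translations and has V.C. dimension at most $v$, that is, shatters no set of $v+1$ points. For a signed measure $\mu$ put
$$\|\mu\|=\sup\{|\mu(A)|;\ A\in\mathbf F\}.$$
Call *translated compound Poisson* a law $D=\delta_b\exp\{\Lambda-\Lambda(G)\}$, where $b\in G$ and $\Lambda$ is a positive measure with finite support. When $G$ is a vector space such a law is infinitely divisible.

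Subject to a measurability condition, which holds for all discrete $P$ and for all classes with a Borel parametrization in a Polish group, we shall establish the following.

*There is a number $C(v)$, depending on $v$ alone, such that for every such $G$, $\mathbf F$, $P$ and every $n$ some translated compound Poisson law $D$ satisfies*
$$\|P^n-D\|\le C(v)\,n^{-2/3}.$$

By a lower bound of Arak (1982), the exponent $2/3$ cannot be increased for any $v\ge1$.

The question comes from Le Cam (1988). Following Massart (1986), he bounded the Prokhorov distance between the empirical process on a V.C. class and its Gaussian counterpart, and he insisted that the bound is a function of $v$ and $n$ only. However, a Prokhorov bound compares the probability of an event with that of an enlarged event. When the enlargement is removed the universality disappears. For instance, a binomial law with $p=1/n$ stays away from all Gaussian laws on the class of half lines.

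To obtain a universal bound on the probabilities themselves one must therefore admit Poisson components. One must also restrict the events, since Zaitsev (1991) found a law whose powers stay away from all infinitely divisible laws in total variation. Our result says that for translation invariant classes the V.C. property is enough. It is now imposed on the events instead of the index sets. The summands need not be bounded or have moments.

For half lines the existence of a universal bound is the first uniform limit theorem of Kolmogorov (1956). Le Cam (1965) is among the authors who obtained the rate $n^{-1/3}$. The exact order $n^{-2/3}$ is due to Arak (1981, 1982). See Arak and Zaitsev (1988) and Čekanavičius and Novak (2022) for the history. For an arbitrary law on $\mathbf R^k$, $k\ge2$, the best published bound known to us is the $C(k)n^{-1/3}$ of Presman (1973), on orthants. For symmetric laws, and for laws with a large atom at zero, Götze and Zaitsev (2018) give bounds on convex polyhedra with a bounded number of faces. They reduce polyhedra to rectangles by a linear map.

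The present theorem gives Arak's rate for every law in every dimension. It covers balls and semialgebraic sets of bounded complexity, convex or not. It thus applies to the distribution functions of statistics such as Student's or Hotelling's. The proof does not use Arak's upper bound.

The argument has three parts: a) a total variation bound for multinomial laws; b) a covering lemma for the translates of a convolution power, obtained by symmetrization; and c) a pigeonhole argument that puts these translates near a space of bounded dimension. Parts b) and c) yield a structure theorem, Theorem 2. It says that, on $\mathbf F$ and up to any prescribed power of $1/n$, the law $P^n$ is the $n$-th power of a law made of a *bounded* number of atoms and a remainder of mass $O(n^{\varepsilon-1})$.

Sections 2 and 3 deal with laws of finite support. Measurability is taken up in Section 5. Section 6 gives examples and an extension to summands with different distributions, each repeated many times.

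## 2) A theorem on multinomial laws.

Write $|\mu|_1$ for the total variation norm, with $|\mu|_1=\mu(G)$ for $\mu\ge0$.

**Theorem 1.** *Let $P=U+V$ be a probability measure with finite support on $G$. Assume that $U$ and $V$ are positive, that $U$ has at most $K$ atoms and that $|V|_1\le Kn^{-2/3}$. Then there is a translated compound Poisson law $D$ such that*
$$|P^n-D|_1\le C(K)\,n^{-2/3}.$$

Remark. For binomial laws this rate in total variation is due to Presman (1983). See also Meshalkin (1960). We need several cells and an arbitrary remainder $V$, so we give a full proof.

Proof. Constants in this proof depend only on $K$, and we may assume $n$ large.

*Passage to a lattice.* Move into $V$ the atoms of $U$ that are smaller than $n^{-2/3}$. Move also a mass $n^{-2/3}$ taken from the largest atom, and translate that atom to $0$. Then
$$P=p_0+\sum_{1\le j<k}p_j\delta_{x_j}+p_kW,$$
where $W$ is a probability measure, $k\le K$, $p_0\ge c$, all $p_j\ge n^{-2/3}$ and $p_k\le Cn^{-2/3}$.

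To the unit mass at $m\in\mathbf Z^{k-1}\times\mathbf Z_+$ associate $W^{m_k}\prod_{j<k}\delta_{m_jx_j}$. This extends to a linear map that preserves convolution, positivity and total mass. It is therefore enough to treat
$$P=p_0+\sum_{j=1}^kp_j\delta_{e_j}$$
on $\mathbf Z^k$, where the $e_j$ are the basis vectors, provided that our $\Lambda$ is carried by $\{m_k\ge0\}$ and $b_k=0$.

*Construction of $D$.* Divide $\{1,\dots,k-1\}$ into the set $I$ where $p_j>n^{-1/3}$ and the remaining set $I'$. Let $q=p_k+\sum_{I'}p_j$, so that $q\le Cn^{-1/3}$. Put $z_j=\delta_{e_j}-1$ and
$$u=\sum_Ip_jz_j,\qquad s=\sum_{I'}p_jz_j,\qquad w=p_kz_k.$$
Thus $P=1+u+s+w$. A bar will denote reflection through the origin. Let $X_0,\dots,X_3$ be independent with law $1+u$. Define
$$M_1=\tfrac14[\mathbf L(X_0-X_1)-1]+\tfrac1{24}[\mathbf L(3X_0-X_1-X_2-X_3)-1],$$
$$M_2=(s+w)(1+\bar u)+\bar s\,(\tfrac12s+w),$$
$$N_j=2\delta_{-e_j}+3-6\delta_{e_j}+\delta_{2e_j}.$$
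For $j\in I$ let $b_j=\lceil np_j\rceil$ and $a_j=(b_j-np_j)/6$. For $j\in I'$ let $a_j=\lceil nqp_j\rceil$ and $b_j=6a_j$. Let $a_k=b_k=0$. Our law is
$$D=\delta_b\exp M,\qquad M=nM_1+nM_2+\sum_ja_jN_j.$$

The measure $M$ has total mass zero and is carried by $\{m_k\ge0\}$. Since
$$z_j\bar z_l=\delta_{e_j-e_l}-\delta_{e_j}-\delta_{-e_l}+1,$$
the only points other than $0$ where $M$ could be negative are the $\pm e_j$. At these points:

- for $j\in I$ one has $M\{e_j\}\ge np_0p_j/4-1$ and $M\{-e_j\}\ge np_j(p_0/4-q)$;
- for $j\notin I$ one has $M\{e_j\}\ge np_j(p_0-6q)-6$;
- for $j\in I'$ one has $M\{-e_j\}\ge2a_j-nqp_j\ge0$.

Since $np_j\ge n^{1/3}$, the restriction $\Lambda$ of $M$ to the complement of $\{0\}$ is positive and
$$\Lambda\{e_j\}\ge c\,np_j,\qquad j=1,\dots,k.\tag{1}$$

*Comparison of transforms.* Let $\hat\mu(\zeta)=\sum_m\mu\{m\}e^{\langle m,\zeta\rangle}$ and $\sigma_j=(np_j)^{1/2}\ge n^{1/6}$. Take $\zeta=y+it$ with $|y_j|\le1/\sigma_j$ and $|t_j|\le\pi$. Let $T=1+\max_j\sigma_j|t_j|$, so that $|\zeta_j|\le T/\sigma_j$.

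Assume first $T\le n^{1/7}$. Then $|\zeta_j|\le1$. Writing $u$ for $\hat u(\zeta)$, and so forth, we have
$$u=O(Tn^{-1/2}),\qquad s=O(Tn^{-2/3}),\qquad w=O(Tn^{-5/6}),$$
while $u+\bar u$ and $s+\bar s$ are $O(T^2/n)$. Therefore
$$\begin{aligned}\log\hat P&=\log(1+u)+(s+w)(1-u)-\tfrac12s^2-sw+O(T^3n^{-5/3})\\&=\log(1+u)+\hat M_2+O(T^3n^{-5/3}).\end{aligned}$$

Let $\kappa_1,\kappa_2,\kappa_3$ be the first cumulants of $Y=\langle X_0,\zeta\rangle$. Let
$$\beta=E|Y|^4=\sum_Ip_j|\zeta_j|^4=O(T^4n^{-5/3}).$$
Since $E|Y|^r\le\beta^{r/4}$ for $r\le4$, Taylor's formula gives
$$\log(1+u)=\kappa_1+\tfrac12\kappa_2+\tfrac16\kappa_3+O(\beta).$$
The variables $\langle X_0-X_1,\zeta\rangle$ and $\langle3X_0-X_1-X_2-X_3,\zeta\rangle$ are bounded, have expectation zero and have fourth absolute moments $O(\beta)$. Their second moments are $2\kappa_2$ and $12\kappa_2$. Their third moments are $0$ and $24\kappa_3$. Thus
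$$\hat M_1=\tfrac12\kappa_2+\tfrac16\kappa_3+O(\beta).$$
Finally $\hat N_j=-6\zeta_j+O(|\zeta_j|^4)$ and $\sum(b_j-6a_j)\zeta_j=n\kappa_1$, while
$$a_j|\zeta_j|^4\le T^4\,\frac{nqp_j+1}{(np_j)^2}\le CT^4n^{-2/3}.$$
Collecting these relations we obtain
$$\hat D(\zeta)=\hat P(\zeta)^n\exp\{O(T^4n^{-2/3})\}\qquad\text{for }T\le n^{1/7}.\tag{2}$$

*Inversion.* Let $p=(p_1,\dots,p_k)$. At $t=0$ one has
$$\hat P(y)^n\le\exp\Big\{n\sum_{j\ge1}p_j(e^{y_j}-1)\Big\}\le Ce^{n\langle p,y\rangle}.$$
By (2) the same bound holds for $\hat D(y)$. For arbitrary $t$,
$$|\hat P(\zeta)|^2\le\hat P(y)^2-2p_0\sum_{j\ge1}p_je^{y_j}(1-\cos t_j),$$
$$|\hat D(\zeta)|\le\hat D(y)\exp\Big\{-\sum_{j\ge1}\Lambda\{e_j\}e^{y_j}(1-\cos t_j)\Big\}.$$
In view of (1), both $|\hat P^n|$ and $|\hat D|$ are at most $Ce^{-cT^2}e^{n\langle p,y\rangle}$. Use (2) when $T\le n^{1/7}$, and the inequality $T^5n^{-2/3}\ge1$ otherwise. This gives, for all $t$,
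$$|\hat P^n-\hat D|\le Cn^{-2/3}T^5e^{-cT^2}e^{n\langle p,y\rangle}.$$
Now apply Fourier inversion in $t$, taking $y_j=\pm1/\sigma_j$ with the sign of $m_j-np_j$. The result is
$$|P^n\{m\}-D\{m\}|\le Cn^{-2/3}\prod_{j=1}^k\frac1{\sigma_j}e^{-|m_j-np_j|/\sigma_j}.$$
Summation over $m$ completes the proof.

## 3) Reduction to a bounded number of atoms.

All measures in this section have finite support. The invariance of $\mathbf F$ gives
$$\|\mu\nu\|\le\|\mu\|\,|\nu|_1,\qquad\|\mu\delta_x\|=\|\mu\|.\tag{3}$$

Let $\mathbf D$ consist of the sets of $\mathbf F$ and their symmetric differences $A\Delta A'$. It is translation invariant, and its V.C. dimension is bounded in terms of $v$. We need three classical facts. There is a $C=C(v)$ such that, for every probability measure $Q$ and every $\theta\in(0,1/2]$:

(i) Any $M$ sets of $\mathbf D$ generate a partition of $G$ with at most $(2M)^C$ nonempty cells (Sauer (1972), Assouad (1983)).

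(ii) There is a probability measure $Q'$ with at most $\theta^{-C}$ atoms such that $|Q(B)-Q'(B)|\le\theta$ for all $B\in\mathbf D$ (Vapnik and Červonenkis (1971)).

(iii) There are at most $\theta^{-C}$ sets $A_i\in\mathbf F$ such that each $A\in\mathbf F$ satisfies $Q(A\Delta A_i)\le\theta$ for some $i$ (Dudley (1978)). We call them a $\theta$-net for $Q$.

The first lemma combines (i) and (ii). Sampling is applied to convolutions with V.C. sets in Sisask (2021), and it is combined with the dual dimension in Moran and Yehudayoff (2016).

**Lemma 1.** *Let $Q$ be a probability measure, let $B_1,\dots,B_M\in\mathbf D$ and let $\theta\in(0,1/2]$. Then $G$ has a partition into at most $(M/\theta)^{C(v)}$ cells such that every function $s\to Q(B_i-s)$ oscillates by at most $\theta$ on every cell.*

Proof. Take $Q'$ as in (ii) with accuracy $\theta/2$. Then
$$Q'(B_i-s)=\sum_yQ'\{y\}I_{B_i-y}(s).$$
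These functions are constant on the cells generated by the sets $B_i-y$, with $y$ an atom of $Q'$. Count the cells by (i).

The next lemma is the main step. The almost periodicity theorems of Sisask (2021) and of Alon, Fox and Zhao (2019) are in a similar spirit, but they refer to a doubling constant or to the uniform measure of a finite group. Here $H$ is arbitrary.

**Lemma 2.** *There are positive constants $\theta_0$, $C_0$, $C$, depending only on $v$, with the following property. Let $0<\theta\le\theta_0$, let $\theta\le\eta\le1$ and let $L\ge C_0\eta^{-1}\log^2(1/\theta)$ be an integer. Then for every probability measure $H$ there is a partition $G_0,G_1,\dots,G_r$ of $G$ such that $r\le\theta^{-C}$, $H(G_0)\le\eta$ and*
$$\|H^L(\delta_x-\delta_y)\|\le3\theta$$
*whenever $x$ and $y$ belong to the same $G_i$, $i\ge1$.*

Proof. Let $G_0$ be the set of points $x$ for which there is a $B(x)\in\mathbf D$ with
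$$H^{L+1}(B(x))\le\theta^4,\qquad H^L(B(x)-x)>\theta.$$
For $x\notin G_0$ put $B(x)=\emptyset$.

Take a $\theta^4$-net $\{A_i\}$ for $H^{L+1}$. Apply Lemma 1 to $H^L$ and these sets, with oscillation $\theta$, and remove $G_0$ from the cells. This gives $G_1,\dots,G_r$. If $H^{L+1}(A\Delta A_i)\le\theta^4$ and $x\notin G_0$, then $|H^L(A-x)-H^L(A_i-x)|\le\theta$. The bound $3\theta$ follows.

It remains to bound $H(G_0)$. We count patterns on a sample of pairs, as one does in the symmetrization of empirical processes (compare Section 3 of Le Cam (1988)). Let $R=\lceil C_1\eta^{-1}\log(1/\theta)\rceil$. The constant $C_1$ will be chosen below, and $C_0$ and $\theta_0$ after it. In particular we may assume $R\le L$ and $R\le\theta^{-2}$. Put
$$f_x(s)=H^{L+1-R}(B(x)-s).$$
Take independent variables $x_{i,l}$ with law $H$, for $i=1,\dots,R$ and $l=0,1$. Independently of them, toss fair coins $\omega_i\in\{0,1\}$ and let $S=\sum_ix_{i,\omega_i}$. The indices $(i,\omega_i)$ will be called *used*.

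Given the $x_{i,l}$, apply Lemma 1 to the $2R$ functions $f_{x_{i,l}}$, with oscillation $\theta/4$. Since $R\le\theta^{-2}$ there are at most $\theta^{-C_2}$ cells, where $C_2$ does not depend on $C_1$. The *pattern* of a cell is the set of indices $(i,l)$ such that $f_{x_{i,l}}\ge\theta/2$ somewhere in the cell. Let $\Pi$ be the pattern of the cell that contains $S$. We shall bound its expected cardinality from both sides.

If $(i,l)\in\Pi$ then $f_{x_{i,l}}(S)\ge\theta/4$. The unused point $x_{i,1-\omega_i}$ is independent of $S$, and for fixed $x$ one has $Ef_x(S)=H^{L+1}(B(x))\le\theta^4$. By Markov's inequality, the probability that $\Pi$ contains an unused index is at most $4R\theta^3$. On the other hand, given the $x_{i,l}$, a fixed pattern with $t$ elements consists entirely of used indices with probability at most $2^{-t}$. Therefore
$$\Pr\{\#\Pi>\eta R/4\}\le4R\theta^3+\theta^{-C_2}2^{-\eta R/4}.$$
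This is at most $\theta/4$ if $C_1$ is large and $\theta_0$ small. Since $\#\Pi$ counts at most $R$ used indices, the expected number of used indices in $\Pi$ is at most
$$\eta R/4+\theta R/4\le\eta R/2.\tag{4}$$

For the lower bound fix $x\in G_0$ and let $\alpha=H^L(B(x)-x)>\theta$. Let $\ell=\lfloor L/R\rfloor$. Take independent variables $Y_1,\dots,Y_\ell$ with law $H^{R-1}$ and $Y_0$ with law $H^{L-\ell(R-1)}$. Condition on the event $x+\sum Y_j\in B(x)$, whose probability is $\alpha$. Each $Y_j$, $j\ge1$, then has density $f_x(x+y)/\alpha$ with respect to $H^{R-1}$.

The Kullback-Leibler divergence of the conditioned joint law from the original product law is $\log(1/\alpha)$. It is at least the sum of the marginal divergences. By Pinsker's inequality,
$$E\,\Big|\frac{f_x(x+Y_1)}\alpha-1\Big|\le\Big\{\frac2\ell\log\frac1\theta\Big\}^{1/2}\le\frac14$$
if $C_0$ is large. Here the expectation is under the original law. Hence $f_x(x+Y_1)\ge\theta/2$ with probability at least $1/2$.

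Given $x_{i,\omega_i}=x$, the sum $S$ has the law of $x+Y_1$. Thus $(i,\omega_i)\in\Pi$ with probability at least $H(G_0)/2$. Comparison with (4) gives $H(G_0)\le\eta$, and the lemma is proved.

For the rest of this section fix an integer $J\ge2$. Constants may now depend on $v$ and $J$. Let $h\ge h_0(v,J)$ be an integer and let $N=h^{10}$.

**Lemma 3.** *Every probability measure $P$ has a set of atoms $\Gamma$ with $P(\Gamma)\ge1-1/h$ such that*
$$\Big\|P^N\prod_{j=1}^J(\delta_{x_j}-\delta_{y_j})\Big\|\le Ch^{-2J}$$
*for all $x_j,y_j\in\Gamma$, distinct or not.*

Proof. Apply Lemma 2 with
$$H=P^m,\quad m=h^6,\quad L=h^3,\quad\eta=h^{-2},\quad\theta=h^{-2J}.$$
Let $Z$ be the index of the set $G_i$ that contains $\xi_1+\dots+\xi_m$. Let $\pi$ be the law of $Z$ and let $\pi_x$ be its conditional law given $\xi_1=x$.

The $\xi_j$ are independent, so their mutual informations with $Z$ have a sum at most equal to the entropy of $Z$. This entropy is at most $C\log h$. By symmetry and Pinsker's inequality,
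$$\sum_xP\{x\}\,|\pi_x-\pi|_1^2\le Ch^{-6}\log h.$$
Let $\Gamma$ be the set of atoms with $|\pi_x-\pi|_1\le h^{-2}$. Then $P(\Gamma)\ge1-1/h$ for large $h$.

For $x,y\in\Gamma$ one has $|\pi_x-\pi_y|_1\le2h^{-2}$ and $\pi_x\{0\}\le2h^{-2}$. Hence there are variables $X$ and $Y$, with laws $P^{m-1}\delta_x$ and $P^{m-1}\delta_y$, that lie in the same $G_i$, $i\ge1$, except with probability at most $3h^{-2}$. Write $P^{m-1}(\delta_x-\delta_y)=E(\delta_X-\delta_Y)$ and use (3). For every signed measure $\mu$ this gives
$$\|H^LP^{m-1}(\delta_x-\delta_y)\mu\|\le6h^{-2}\|H^L\mu\|+3\theta|\mu|_1.$$
Apply this $J$ times, starting with $\mu=1$. Since $mL+Jm\le N$, the result follows from (3).

**Lemma 4.** *Let $P$ and $\Gamma$ be as in Lemma 3, and let $V$ be the restriction of $P$ to the complement of $\Gamma$. There is a positive measure $U$ with at most $C$ atoms such that $P'=U+V$ is a probability measure and*
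$$\|P^N(P-P')\|\le Ch^{-J}.$$

Proof. Write $[\mu]=\|P^N\mu\|$. This seminorm also satisfies (3). After a translation we may assume $0\in\Gamma$. Put $z_x=\delta_x-1$. Since $z_{-x}=-\delta_{-x}z_x$, Lemma 3 gives
$$[z_{x_1}\cdots z_{x_J}]\le Ch^{-2J}\qquad\text{for }x_j\in\Gamma\cup(-\Gamma).\tag{5}$$

*A Taylor formula.* Let $d$ be an integer, to be fixed shortly. Take at most $d$ points $x_i\in\Gamma$. Let $Y$ be the set of all sums of fewer than $J$ terms chosen, with repetition, among the $\pm x_i$. It has at most $(2d+1)^J$ elements.

Let $s=y_1+\dots+y_t$ be a sum of $t\le Jdh$ such terms. For $I\subset\{1,\dots,t\}$ write $z_I=\prod_{j\in I}z_{y_j}$. Expand $\delta_s=\prod(1+z_{y_j})$, and group the subsets having $J$ or more elements according to their $J$ largest elements. This gives
$$\delta_s=\sum_{\#I<J}z_I+\sum_{\#I=J}z_I\prod_{j<\min I}\delta_{y_j}.$$
Call $\lambda_s$ the first sum. It is carried by $Y$, and by (5)
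$$[\delta_s-\lambda_s]\le C_dh^{-J},\qquad|\lambda_s|_1\le C_dh^J.\tag{6}$$
Here $C_d$ depends on $v$, $J$ and $d$.

*Any $d$ points of $\Gamma$ satisfy an approximate relation.* Take $x_1,\dots,x_d\in\Gamma$. Let $Q$ be the average of the measures $P^N\delta_y$, $y\in Y$. Let $\{A_i\}$ be an $h^{-2J}$-net for $Q$. If $Q(A\Delta A_i)\le h^{-2J}$ then
$$|P^N\lambda_s(A)-P^N\lambda_s(A_i)|\le|\lambda_s|_1(\#Y)h^{-2J}\le C_dh^{-J}.$$
By (6) a bound of the same form holds with $\delta_s$ in place of $\lambda_s$.

Apply Lemma 1 to $P^N$ and the $A_i$, with oscillation $h^{-J}$. Two sums $s,s'$ of the above type that lie in the same cell satisfy $[\delta_s-\delta_{s'}]\le C_dh^{-J}$. The number of cells is at most $h^{C_3J}$, where *$C_3$ depends on $v$ but not on $d$*.

Fix $d=\lfloor C_3J\rfloor+1$. Among the $(h+1)^d$ vectors $c\in\{0,\dots,h\}^d$, two give sums $\sum c_ix_i$ in the same cell. Their difference is a nonzero integer vector $c$ such that
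$$\max|c_i|\le h,\qquad[\delta_{\sum c_ix_i}-1]\le C_4h^{-J}.\tag{7}$$
The constant $C_4=C_4(v,J)$ is fixed from now on.

*Extraction of roots.* Say that a finite sequence in $\Gamma$ is *free* if no nonzero integer vector satisfies (7) for it. This is an approximate form of the dissociated sequences of Tao and Vu (2009). The empty sequence is free, and free sequences have fewer than $d$ terms. Take a longest one, $x_1,\dots,x_r$, and let $Y$ be the corresponding set.

For $x\in\Gamma$ the sequence $x_1,\dots,x_r,x$ satisfies a relation (7) in which the coefficient of $x$ is not zero. Thus there are an integer $k$ with $1\le k\le h$ and a sum $s=\sum_{i\le r}c_ix_i$ with $|c_i|\le h$ such that
$$[\delta_{kx}-\delta_s]\le C_4h^{-J}.\tag{8}$$
Consider the Taylor polynomial of $t^{1/k}$ at $t=1$,
$$g(t)=\sum_{j<J}\binom{1/k}{j}(t-1)^j.$$
Its coefficients in powers of $t$ have absolute sum at most $2^J$. The polynomial $t-g(t^k)$ vanishes to order $J$ at $t=1$. Write it $(t-1)^Jg_1(t)$. Division by $t-1$ replaces coefficients by their partial sums, up to sign. Each division therefore multiplies the absolute sum of the coefficients by at most the degree, which does not exceed $Jh$. So the coefficients of $g_1$ have absolute sum at most $Ch^J$. Substituting $\delta_x$ for $t$ and using (5),
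$$[\delta_x-g(\delta_{kx})]\le Ch^J[z_x^J]\le Ch^{-J}.$$

By (8) and (3) we also have $[g(\delta_{kx})-g(\delta_s)]\le Ch^{-J}$. Finally $g(\delta_s)$ is a combination, with bounded coefficients, of the $\delta_{js}$, $j<J$, and (6) applies to each of these. We conclude that for every $x\in\Gamma$ there is a signed measure $\mu_x$, carried by the fixed set $Y$, with
$$[\delta_x-\mu_x]\le Ch^{-J}.\tag{9}$$

The $\mu_x$ lie in a space of dimension $\#Y\le C$. By Carathéodory's theorem there is a positive measure $U$ of mass $P(\Gamma)$, carried by at most $\#Y+1$ points of $\Gamma$, such that
$$\int\mu_x\,U(dx)=\int_\Gamma\mu_x\,P(dx).$$
Together with (9) this proves the lemma.

## 4) The universal bound.

Now let $G$ carry a $\sigma$-field that contains $\mathbf F$ and for which addition is jointly measurable. Inequality (3) remains valid for finite signed measures. We shall use the following condition, which is discussed in Section 5.

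(A) *The law $P$ is a limit, for $\|\cdot\|$, of probability measures with finite support.*

**Theorem 2.** *Let $0<\varepsilon<1$ and $a>0$. There is a number $K=K(v,\varepsilon,a)$ with the following property. Let $\mathbf F$ be translation invariant with V.C. dimension at most $v$, and let $P$ satisfy* (A). *Then for each $n$ there is a probability measure $P'=U+V$ with finite support such that*

1) *$U$ is positive and has at most $K$ atoms,*

2) *$V$ is positive and $|V|_1\le Kn^{\varepsilon-1}$,*

3) *$\|P^n-(P')^n\|\le Kn^{-a}$.*

Proof. By (3) one has $\|P^n-Q^n\|\le n\|P-Q\|$ for every probability measure $Q$. So we may assume that $P$ has finite support. We may also assume $n$ large. Let
$$h=\lfloor n^{\varepsilon/10}\rfloor,\qquad N=h^{10},\qquad\rho=3N/n.$$
Choose $J=J(\varepsilon,a)$ so that $nh^{-J}\le n^{-a}$.

Lemma 4 permits the replacement of a law only in the presence of $N$ copies of that same law. We shall therefore keep a mass $\rho$ of each law in reserve.

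Start with $W_1=P$. As long as $|W_j|_1>\rho$, let $P_j=W_j/|W_j|_1$ and $w_j=|W_j|_1-\rho$. Let $P_j'=U_j+V_j$ be given by Lemma 4 for $P_j$, and put $W_{j+1}=w_jV_j$. Then $W_{j+1}\le W_j$ and $|W_{j+1}|_1\le|W_j|_1/h$. The construction therefore stops, with $|W_{r+1}|_1\le\rho$, after a number $r$ of steps that is bounded in terms of $\varepsilon$. Define
$$U=\sum_{j\le r}w_jU_j,\qquad V=\rho\sum_{j\le r}P_j+W_{r+1}.$$
Statements 1) and 2) are clear. Summing the identities
$$W_j-W_{j+1}=\rho P_j+w_jU_j+w_j(P_j-P_j')$$
we get $P-P'=\sum_jw_j(P_j-P_j')$. In particular $P'$ has mass one, and
$$P^n-(P')^n=\sum_{j\le r}w_j\sum_{i=0}^{n-1}P^i(P')^{n-1-i}(P_j-P_j').$$

Both $P$ and $P'$ dominate $\rho P_j$. Hence $P^i(P')^{n-1-i}=P_j^N\mu+\nu$, where $\mu$ and $\nu$ are positive, $|\mu|_1\le1$, and $|\nu|_1$ is the probability that a binomial $\mathbf B(n-1,\rho)$ variable is less than $N$. This probability is at most $e^{-cN}$. By Lemma 4 and (3),
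$$\|P^n-(P')^n\|\le rn\,(Ch^{-J}+2e^{-cN})\le Kn^{-a}.$$
This proves the theorem.

**Theorem 3.** *Let $\mathbf F$ be a translation invariant class of V.C. dimension at most $v$ in a commutative group, and let $P$ satisfy* (A). *Then for every $n$ there is a translated compound Poisson law $D$ such that*
$$\sup_{A\in\mathbf F}|P^n(A)-D(A)|\le C(v)\,n^{-2/3}.$$
*The number $C(v)$ depends only on $v$.*

Proof. Apply Theorem 2 with $\varepsilon=1/3$ and $a=1$. Then apply Theorem 1 to $P'$ and note that $\|\mu\|\le|\mu|_1$.

## 5) Measurability.

Condition (A) was used once, in the first lines of the proof of Theorem 2. It holds for every discrete $P$, and hence always when $G$ is countable.

It also holds whenever the theorem of Vapnik and Červonenkis applies to $\mathbf F$, since empirical measures then provide the approximations. For this it is enough that $G$ be Polish and that $\mathbf F$ be the family of sections of a Borel subset of $T\times G$, with $T$ Polish. See Dudley (1999), Chapters 5 and 6. Under that assumption (A) holds for all Borel laws $P$.

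Some condition is needed for the theorem as stated. The following example is modelled on one of Durst and Dudley (1981). Under the continuum hypothesis, $\mathbf R$ is the union of a chain of countable subgroups. The cosets of these subgroups form a translation invariant class of Borel sets. Any two of them are nested or disjoint, so the V.C. dimension is at most $2$. If $P$ has no atoms, $P^n$ vanishes on the whole class. But every $D$ whose $\Lambda$ has finite support is carried by one of the subgroups.

## 6) Arak's lower bound and some applications.

Arak (1982) proved that there is an absolute constant $c>0$ with the following property. For each $n$ there is a law $P$ on the line such that
$$\sup_x|P^n(-\infty,x]-D(-\infty,x]|\ge cn^{-2/3}$$
for all infinitely divisible $D$. Half lines have V.C. dimension one. Thus for each $v\ge1$ the best universal function of $(v,n)$ in Theorem 3 has exact order $n^{-2/3}$.

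Let $\mathbf S(k,r)$ be the class of subsets of $\mathbf R^k$ that are Boolean combinations of $r$ sets $\{f>0\}$, where each $f$ is a polynomial of degree at most $r$.

**Corollary 1.** *Let $k,r\ge1$. With $P$ ranging over all laws on $\mathbf R^k$ and $D$ over all infinitely divisible laws,*
$$cn^{-2/3}\le\sup_P\inf_D\sup_{A\in\mathbf S(k,r)}|P^n(A)-D(A)|\le C(k,r)\,n^{-2/3}.$$
*The same bounds hold for the class of orthants and for the class of Euclidean balls, with a constant $C(k)$.*

Proof. The class $\mathbf S(k,r)$ is translation invariant and has a Borel parametrization. It is a V.C. class (Dudley (1978)). For suitable $r$ it contains the orthants and the balls. Theorem 3 gives the upper bounds. For the lower bounds put Arak's law on the first axis. The first marginal of $D$ is infinitely divisible, and each half space $\{x_1<t\}$ is an increasing limit of sets from any one of the three classes. This completes the proof.

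To return to empirical processes, let $f_1,\dots,f_k$ be measurable functions on a sample space, with no integrability assumed. Apply Corollary 1 to the vector of their sums over $n$ independent, identically distributed observations. Student's and Hotelling's statistics, correlation and least squares coefficients, and the eigenvalues of the empirical covariance matrix are semialgebraic functions of such a vector. (Give them the value zero where the usual formulas fail.) In a fixed dimension their level sets lie in one class $\mathbf S(k,r)$, independent of $n$. So a single infinitely divisible vector reproduces all their distribution functions within $Cn^{-2/3}$, whatever the population.

The same conclusion holds for any family of sets definable in an o-minimal expansion of the real field. Indeed its translates form another such family, which is Borel and is a V.C. class (Laskowski (1992)).

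Theorem 3 also covers classes with no geometric regularity. In $\mathbf Z$, for a fixed real $\alpha$, take the sets of integers $m$ that lie in an interval and for which $m\alpha$ modulo $1$ lies in an arc. The resulting constant does not depend on $\alpha$.

Le Cam (1988) allows the observations to have different distributions. In the present problem no bound in terms of $n$ alone is then possible, since all the summands but one could vanish. However, the number of different laws does not matter if each is repeated often enough.

**Corollary 2.** *Let $\mathbf F$ be as in Theorem 3 and let $P_1,\dots,P_n$ satisfy* (A). *Assume that each law in this list occurs in it at least $m\ge2$ times. Then some translated compound Poisson law $D$ satisfies*
$$\|P_1P_2\cdots P_n-D\|\le C(v)\,m^{-2/3}(\log m)^{5/3}.$$

Proof. Let $s=\lceil\log_2m\rceil$ and $m_0=\lfloor m/s\rfloor$. Each multiplicity can be written $qm_0+r$ with $q\ge s$ and $0\le r<m_0\le2^s$. Expanding $r$ in base $2$, one sees that the multiplicity is a combination, with nonnegative integer coefficients, of the $s+1$ numbers $m_0$ and $m_0+2^t$, $0\le t<s$. Therefore $P_1\cdots P_n$ is a product of $s+1$ convolution powers with exponents at least $m_0$. By (3) their bases satisfy (A). Apply Theorem 3 to each power and add the errors, using (3) again. This proves the corollary.

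The constant $C(v)$ supplied by the proof grows very rapidly with $v$, because of the use of the dual dimension in (i) and of Carathéodory's theorem. We have not determined its true order.
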